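\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat{A}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
\LARGE On the complex eigenvalues of the least squares estimator in high-dimensional regression and autoregression
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We study the eigenvalues of the least squares coefficient matrix when $p$ responses are regressed on $p$ predictors from $N\sim(1+\lambda)p$ observations, $\lambda>0$. For independent observations we find an explicit asymptotic eigenvalue distribution, which depends only on second moments. The true relation may be nonlinear and of any rank, and the coordinates of an observation may be dependent. We require well-conditioned covariances, a law of large numbers for quadratic forms, and a weak anti-concentration condition, which can be dropped for data with i.i.d.\ coordinates. Under conditions of the same kind we prove universality for data taken from one trajectory of a stationary linear process. For coefficients of low rank, the eigenvalues are uniform on a spherical cap in the isotropic regression and on a hyperbolic disc in the autoregression. For coefficients of bounded rank and norm, the true eigenvalues outside this region are estimated consistently and there are no other outliers. This last result is proved for regression with i.i.d.\ noise of finite variance and for Gaussian autoregression.
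\end{quotation}

\section{Introduction}

This paper is about a multivariate regression with as many responses as predictors. The data are $N$ pairs of vectors $x_t,y_t\in\R^p$. They form the rows of two $N$-by-$p$ matrices, which we relate by
\begin{equation}\label{model}
Y=XA+U .
\end{equation}
The least squares estimator of $A$ is the square, non-symmetric matrix
\[
\hA\df(X^TX)^{-1}X^TY .
\]

This situation arises whenever $y_t$ is the next state of a system whose present state is $x_t$. The eigenvalues of $A$ then determine stability, decay rates and frequencies. They are routinely estimated by the eigenvalues of $\hA$, both in vector autoregression and in dynamic mode decomposition (Tu et al.\ (2014) \cite{tu}). We work in the following regime.

\textbf{Assumption A1.} \textit{As $p\to\infty$, $N/p\to1+\lambda$, where $0<\lambda<\infty$.}

Kargin (2015) \cite{kargin} analyzed the singular values of $\hA$ in this regime, for Gaussian data and $A$ of low rank. In a remark he observed that if $A=0$ and $X,U$ are independent standard Gaussian matrices, then the eigenvalues of $\hA$ are asymptotically uniform on a cap of the Riemann sphere. For $N=p$ the cap is the whole sphere, and universality in that case is due to Bordenave (2011) \cite{bordenave}.

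Several neighboring models have been studied. Tao and Vu (2010) \cite{taovu} proved universality for $A+BZC$ with a square i.i.d.\ matrix $Z$, and Ahmadian, Fumarola and Miller (2015) \cite{afm} computed its limit distribution. Xi, Yang and Yin (2017) \cite{xyy} treated the product of a deterministic and an i.i.d.\ rectangular matrix. The factor $X^TY$ by itself was considered by Akemann, Byun and Kang (2021) \cite{abk} for correlated Gaussian data, and by Bose and Hachem (2020) \cite{bh} for lagged white noise. Wormell (2026) \cite{wormell} introduced a sampling pseudospectrum for assessing the eigenvalues of data-driven matrices and computed it for a Gaussian linear model.

These limit theorems concern matrices built from independent scalar variables. Extensions to dependent entries, such as \cite{ac}, use strong symmetry assumptions. In contrast, the Marchenko--Pastur theorem needs only a law of large numbers for quadratic forms of one observation (Bai and Zhou (2008) \cite{baizhou}). The difference matters here, since $y_t$ is often a nonlinear function of $x_t$, and in a time series $y_t$ is also the next predictor.

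We ask two questions. What is the distribution of the eigenvalues of $\hA$ for general data? And which of these eigenvalues estimate eigenvalues of $A$?

The obstacle is the small singular values of the sum of rank-one matrices $\sum_tx_t(y_t-zx_t)^T$, which has neither independent rows nor independent columns. We set aside a small fraction of the observations and put them back two at a time. A determinantal inequality shows that each pair usually lets us control one more singular value. The idea of following such a process as a random walk comes from the work of Sah, Sahasrabudhe and Sawhney \cite{sss} on sparse i.i.d.\ matrices, where rows and columns are added. Our inequality makes the walk work with only the Marchenko--Pastur type condition (\ref{regular}) below, even for dependent observations.

Section \ref{s_results} states the results and Section \ref{s_proofs} proves them. Section \ref{s_concl} is a summary. The appendix treats discrete noise and verifies our assumptions in examples.

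\section{Major results}\label{s_results}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mu_p$ for the empirical distribution of the eigenvalues of $\hA$. All matrices and random vectors may depend on $p$. The constants $\kappa\ge1$ and $\rho\in(0,1)$ do not.

\subsection{Assumptions on the data}

Let $\xi\in\R^d$, $d=O(p)$, be centered with identity covariance. We call $\xi$ \emph{regular} if for every $\eps>0$ there is $C_\eps$, independent of $p$, such that
\begin{equation}\label{regular}
\E\,|\xi^*B\xi-\Tr B|\le\eps\Tr B+C_\eps\|B\|\qquad\text{for all }B\succeq0 .
\end{equation}
We call $\xi$ \emph{diffuse} if for every $\eps>0$,
\begin{equation}\label{diffuse}
\sup_Q\bP\{|Q(\xi)|\le e^{-\eps p}\}\to0,
\end{equation}
where $Q$ runs over complex polynomials of degree at most two whose largest coefficient has modulus one.

A vector with i.i.d.\ standardized coordinates of a fixed law is regular, and it is diffuse if this law has no atoms. A vector that satisfies a Poincar\'e inequality with a bounded constant is regular. Every regular vector becomes diffuse, and stays regular, if we add independent Gaussian noise of size $e^{-\sqrt p}$ and renormalize. These facts are checked in Appendix \ref{a_examples}.

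\textbf{Model I (independent observations).} The pairs $(x_t,y_t)$ are i.i.d.\ and centered. Let $\Sigma=\E x_tx_t^T$ and $A=\Sigma^{-1}\E x_ty_t^T$, and let $\Omega$ be the covariance of $u_t=y_t-A^Tx_t$. We assume that $\|A\|$, $\|\Sigma^{\pm1}\|$ and $\|\Omega^{\pm1}\|$ are at most $\kappa$, and we put
\[
\xi_t=(\Sigma^{-1/2}x_t,\ \Omega^{-1/2}u_t)\in\R^{2p}.
\]
The residual $u_t$ is uncorrelated with $x_t$, but need not be independent of it.

\textbf{Model II (one trajectory).} Here
\[
y_t=x_{t+1}=\sum_{k\ge0}C_k\xi_{t-k},
\]
where the $\xi_t\in\R^d$, $d\le\kappa p$, are i.i.d., centered, with identity covariance. We assume that $\|C_k\|\le\kappa\rho^k$, that $C_0C_0^T\succeq\kappa^{-1}I$, and that $C(\omega)=\sum_kC_k\omega^k$ satisfies $C(\omega)C(\omega)^*\succeq\kappa^{-1}I$ for $|\omega|=1$. After enlarging $\kappa$, this includes the stationary autoregression
\begin{equation}\label{var}
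x_{t+1}=A^Tx_t+\Omega^{1/2}\xi_t,\qquad\|A^k\|\le\kappa\rho^k,\quad\|\Omega^{\pm1}\|\le\kappa .
\end{equation}

We write $\mu_p\sim\nu_p$ if $\hA$ exists with probability tending to one and $\int\varphi\,d\mu_p-\int\varphi\,d\nu_p\to0$ in probability for every continuous $\varphi$ with compact support.

\subsection{Limit distribution for independent observations}

Define
\begin{equation}\label{Psi}
\Psi_p(z)\df\max_{0\le\tau<1}\Big\{\frac1p\log\det\big[(A-z)^*\Sigma(A-z)+\tau\Omega\big]+\lambda\log(1-\tau)\Big\}
\end{equation}
and
\[
D_p\df\Big\{z\in\C:\ \frac1p\Tr\Big(\Omega\big[(A-z)^*\Sigma(A-z)\big]^{-1}\Big)>\lambda\Big\},
\]
where the trace is $+\infty$ at the eigenvalues of $A$. Let $\Delta$ be the distributional Laplacian on $\C$.

\begin{theorem}\label{t_iid}
In Model I, suppose that A1 holds and that either

(a) $\xi_t$ is regular and diffuse, or

(b) $\Sigma^{-1/2}x_t$ and $\Omega^{-1/2}u_t$ are independent, and each has i.i.d.\ coordinates with a law that does not depend on $p$.

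\noindent Then $\nu_p=\frac1{4\pi}\Delta\Psi_p$ is a probability measure, its support is the closure of $D_p$, and $\mu_p\sim\nu_p$. If, moreover, $\rank A=o(p)$ and $\Sigma=\Omega$, then $\mu_p$ converges weakly in probability to the measure with density
\begin{equation}\label{cap}
\frac{1+\lambda}{\pi(1+|z|^2)^2},\qquad|z|^2\le\frac1\lambda .
\end{equation}
\end{theorem}

\textbf{Remarks:} 1. Formula (\ref{cap}) is the spherical cap of \cite{kargin}. Case (b) shows that it holds for all entry distributions with finite variance, including discrete ones.

2. Case (a) does not assume a linear model. For example, let $x_t$ be standard Gaussian and let $y_t=f(x_t)$, where $f$ is centered, has a bounded Lipschitz constant, and leaves a residual covariance $\Omega\succeq\kappa^{-1}I$. If the data are recorded with independent Gaussian errors of size $e^{-\sqrt p}$, then the theorem applies. The nonlinear part of $f$ thus affects the eigenvalue distribution exactly as independent noise with the same covariance would.

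3. The matrix $A$ need not be normal. The set $D_p$ is a weighted pseudospectrum of $A$, of the kind that appears in \cite{afm,wormell}.

\subsection{Limit distribution for one trajectory}

Let $X^G,Y^G$ be the data obtained when the $\xi_t$ are replaced by standard Gaussian vectors. Define
\begin{equation}\label{Phi}
\Phi_p(z)\df\frac1p\log\E\,\big|\det\big[N^{-1}(X^G)^T(Y^G-zX^G)\big]\big|^2 .
\end{equation}

\begin{theorem}\label{t_traj}
In Model II, suppose that A1 holds and that $\xi_t$ is regular and diffuse.

(i) We have $\mu_p\sim\frac1{4\pi}\Delta\Phi_p$. In particular, $\mu_p$ is asymptotically deterministic and does not depend on the law of the innovations.

(ii) For the autoregression (\ref{var}) with $\rank A=o(p)$, the measure $\mu_p$ converges weakly in probability to the measure with density
\begin{equation}\label{hyp}
\frac{\lambda}{\pi(1-|z|^2)^2},\qquad|z|^2\le\frac1{1+\lambda}.
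\end{equation}
\end{theorem}

\textbf{Remarks:} 1. The measure (\ref{hyp}) is uniform on a disc in the hyperbolic plane. It is also the limit law for truncated Haar unitary matrices \cite{zs}.

2. Let $A=0$ and $\Sigma=\Omega$. One pair $(x_t,y_t)$ can have the same law in the two models, yet the limits differ. For $\lambda<1$, independent sampling puts a fraction $(1-\lambda)/2$ of the eigenvalues outside the unit circle. For a trajectory this fraction tends to zero for every $\lambda>0$.

\subsection{Consistent estimation of eigenvalues}

A limit distribution says nothing about a bounded number of eigenvalues. The next theorem locates all of them. It allows an arbitrary design and does not need A1.

\begin{theorem}\label{t_conf}
In (\ref{model}), let $X$ be deterministic of rank $p$, and let $U=Z\Omega^{1/2}$, where the entries of $Z$ are i.i.d.\ with a fixed law of mean zero and variance one. Put
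\[
B(z)=\Omega^{1/2}(z-A)^{-1}(X^TX)^{-1/2}.
\]
Let $\mathcal O$ be a fixed open subset of the Riemann sphere that contains no eigenvalue of $A$. Suppose that on every compact $\mathcal K\subset\mathcal O$,
\[
\limsup_{p\to\infty}\ \sup_{\mathcal K}\|B(z)\|_F<1,\qquad\sup_{\mathcal K}\|B(z)\|\to0 .
\]
Then for every such $\mathcal K$, with probability tending to one, $\hA$ has no eigenvalue in $\mathcal K$, and $\hA$ and $A$ have equally many eigenvalues in each component of the complement of $\mathcal K$.
\end{theorem}

For Gaussian predictors, $\E(X^TX)^{-1}=\Sigma^{-1}/(N-p-1)$. So the curve $\|B(z)\|_F=1$ is the sample version of the boundary of $D_p$.

For the reduced-rank model we use the following assumption.

\textbf{Assumption A2.} \textit{The rank and the norm of $A$ are bounded, and its nonzero eigenvalues $\alpha_1,\dots,\alpha_s$, listed with multiplicity, do not depend on $p$.}

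We say that $\hA$ \emph{separates at radius $R$} if its eigenvalues $z_i$ can be numbered so that $z_i\to\alpha_i$ in probability whenever $|\alpha_i|>R$, while the largest modulus of the others is at most $R+o_P(1)$.

\begin{corollary}\label{c_reg}
Let A2 hold.

(i) In the model of Theorem \ref{t_conf}, if $\Tr(\Omega(X^TX)^{-1})\to R^2$ and $\|\Omega\|\,\|(X^TX)^{-1}\|\to0$, then $\hA$ separates at radius $R$.

(ii) Let A1 hold, and let $X$ and $U$ be independent, each with i.i.d.\ entries of a fixed law with mean zero and variance one. Then $\hA$ separates at radius $\lambda^{-1/2}$.
\end{corollary}

\begin{theorem}\label{t_var}
For the autoregression (\ref{var}) with Gaussian innovations, under A1 and A2, the estimator $\hA$ separates at radius $(1+\lambda)^{-1/2}$.
\end{theorem}

\textbf{Remarks:} 1. By (\ref{cap}) and (\ref{hyp}), the radii $\lambda^{-1/2}$ and $(1+\lambda)^{-1/2}$ cannot be decreased.

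2. The outlying singular values of $\hA$ are biased and must be corrected \cite{kargin}, but the outlying eigenvalues need no correction. For perturbations of square i.i.d.\ matrices with finite fourth moment, this effect was found in \cite{tao}; see also \cite{bc}.

\section{Proofs of the main results}\label{s_proofs}

For Theorems \ref{t_iid} and \ref{t_traj} we use Girko's method of logarithmic potentials (see \cite{around}). In Sections \ref{ss_reg}--\ref{ss_law} the hypotheses of one of these theorems are in force. Fix $z$ with $|z|\ne0,1$. The constants $c,C$ may depend on $z$, $\kappa$, $\rho$, $\lambda$ and the constants in (\ref{regular}). Put
\[
w_t=y_t-zx_t,\qquad M_n=\frac1N\sum_{t=1}^nx_tw_t^T .
\]
If $\det M_N\neq0$, then $X$ has full rank and $M_N=N^{-1}X^TX(\hA-z)$. The matrix $M_n$ is measurable with respect to $\mathcal F_n=\sigma(\xi_t,\ t\le n)$. Note that $\E|x_t|^2+\E|w_t|^2\le Cp$.

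\subsection{The regularized determinant}\label{ss_reg}

For a matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_p$, let
\[
\Pi_j(M)=\sigma_1\cdots\sigma_j,\qquad F_\eta(M)=\frac12\sum_{i=1}^p\log(\sigma_i^2+\eta^2).
\]
Thus $2F_\eta(M)=\log|\det(H-i\eta)|$, where $H=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. The bound $\|(H-i\eta)^{-1}\|\le1/\eta$ and Mirsky's inequality give
\begin{equation}\label{pert}
|F_\eta(M+E)-F_\eta(M)|\le\min\big\{\rank(E)\log(1+\|E\|/\eta),\ \|E\|_1/\eta\big\},
\end{equation}
where $\|\cdot\|_1$ is the nuclear norm.

\begin{lemma}\label{l_univ}
For fixed $\eta>0$, $\E|F_\eta(M_n)-\E F_\eta(M_n^G)|=o(p)$, uniformly in $n\le N$.
\end{lemma}

\textbf{Proof:} In Model II, dropping the coefficients $C_k$ with $k\ge k_0$ changes $M_n$ by a matrix of expected nuclear norm at most $C\rho^{k_0}p$. By (\ref{pert}), we may therefore assume in both models that
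\[
x_t=\sum_{l=0}^{k_0}P_l\xi_{t-l},\qquad w_t=\sum_{l=0}^{k_0}Q_l\xi_{t-l},
\]
with fixed $k_0$ and bounded matrices $P_l,Q_l$. In this proof constants may depend on $k_0$ and $\eta$.

Replace the innovations by Gaussian vectors one at a time. Consider the step at which $\xi=\xi_s$ is replaced by $g$, and use the superscript $0$ for quantities computed with $\xi_s=0$. Then $H=H^0+VJV^*$. Here $J$ is a deterministic matrix of bounded size with entries $0$ and $1$, and the columns of $\sqrt N\,V$ are
\[
(P_l\xi,0),\quad(0,\overline{Q_l}\xi),\quad(x^0_{s+l},0),\quad(0,\overline{w^0_{s+l}}).
\]
Hence
\[
\delta(\xi)\df F_\eta(M_n)-F_\eta(M_n^0)=\tfrac12\log|\det(I+J\Gamma(\xi))|,\qquad\Gamma(\xi)=V^*(H^0-i\eta)^{-1}V .
\]
We have $\E\|V\|^2\le C$. So $\E\|\Gamma(\xi)\|\le C$, and $\E\delta(\xi)^2\le C$ by (\ref{pert}).

Condition on the other innovations. The entries of $\Gamma(\xi)$ are of three types. Some do not involve $\xi$. Some are linear in $\xi$, and these are $O(N^{-1/2})$ in $L^2$. The others equal $N^{-1}\xi^TB\xi$ with $\|B\|\le C$. Writing $B$ as a combination of four positive semidefinite matrices and using (\ref{regular}), we see that they differ from $N^{-1}\Tr B$ by $o(1)$ in $L^1$.

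The same holds for $g$, so $\E\|\Gamma(\xi)-\Gamma(g)\|\to0$. The two determinants are bounded away from zero in probability, because $\delta$ is bounded in $L^2$. Therefore $\delta(\xi)-\delta(g)\to0$ in probability, and hence in $L^1$, uniformly in $s$ and $n$. Summing over $s$ shows that the expectations of $F_\eta$ differ by $o(p)$. Finally, the Efron--Stein inequality and $\E\delta^2\le C$ give $\operatorname{Var}F_\eta(M_n)\le Cp$. \hfill$\square$

\begin{lemma}\label{l_gauss}
There is $C_0$ such that for every fixed $\eta\in(0,1/2)$:

(i) $\E(F_{2\eta}-F_\eta)(M_n^G)\le C_0\eta p+o(p)$, uniformly for $(1+\lambda/2)p\le n\le N$;

(ii) $\log\E\exp(2F_\eta(M_N^G))\le2\E F_\eta(M_N^G)+O_\eta(1)$.
\end{lemma}

\textbf{Proof:} We omit the superscript $G$, and let $X,Y$ have $n$ rows. The data array is $(x_t,y_t)_{t\le n}$ in Model I and $(x_t)_{t\le n+1}$ in Model II. In both cases it is Gaussian with covariance between $cI$ and $CI$. So $\|X\|$ and $\|Y\|$ have mean $O(\sqrt N)$ and Gaussian tails.

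(i) For a real unit vector $v$ we have $\bP\{|Xv|\le\delta\sqrt n\}\le(C\delta)^n$. Take a net of the sphere of size $(C/\delta)^p$, with $\delta$ small. Since $n-p\ge\lambda p/2$, the event $\mathcal E=\{\sigma_p(X)\ge c\sqrt N\}$ has probability $1-o(1)$.

Let $k=\lceil\eta p\rceil$, and let $M'$ consist of the first $p-k$ columns of $M_n$. Let $d_j$ be the distance from its $j$-th column to the span of its other columns. A singular value $\sigma$ contributes at most $\min\{1,2\eta^2/\sigma^2\}$ to $F_{2\eta}-F_\eta$. By interlacing and the negative second moment identity \cite{taovu},
\[
(F_{2\eta}-F_\eta)(M_n)\le k+2\eta^2\sum_{i\le p-k}\sigma_i(M')^{-2}=k+2\eta^2\sum_{j\le p-k}d_j^{-2}.
\]
Deleting row $j$ can only decrease $d_j$. After this deletion, the other columns do not involve the $j$-th coordinate of any observation. Thus
\[
Nd_j\ge|P X_{-j}^T(Y_j-zX_j)| .
\]
Here $X_j,Y_j$ are the $j$-th columns, $X_{-j}$ is $X$ without column $j$, and $P$ is an orthogonal projection of rank $k$ determined by the other coordinates.

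Condition on these coordinates. The $j$-th coordinates are then Gaussian with covariance at least $cI$. The linear map that takes them to $Y_j-zX_j\in\C^n$ has $n$ singular values of size at least $\min\{1,|1-|z||\}$. So if $\sigma_{p-1}(X_{-j})\ge c\sqrt N$, which is true on $\mathcal E$, then $Nd_j\ge|Rg+b|$, where $g$ is a real standard Gaussian vector and $R$ has $k$ singular values of size at least $c\sqrt N$. Since $\operatorname{Re}(R^*R)\succeq R^*R/2$, the variable $|Rg+b|^2$ stochastically dominates $cN\chi^2_k$.

It follows that $\E[d_j^{-2}1_{\mathcal E}]\le CN/k$. The complement of $\mathcal E$ contributes $o(p)$, and (i) follows.

(ii) Regard $f=2F_\eta(M_N)$ as a function of a standard Gaussian vector. Its gradient with respect to $M_N$ has Frobenius norm at most $\sqrt p/\eta$. Hence $|\nabla f|^2\le C\eta^{-2}(\|X\|^2+\|Y\|^2)/N$. The claim follows from the Maurey--Pisier inequality $\E e^{f-\E f}\le\E e^{\pi^2|\nabla f|^2/8}$ \cite{pisier}. \hfill$\square$

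\subsection{The small singular values}\label{ss_small}

The next lemma is the basic step. Part (ii) gains a singular value and part (i) gives one up at a controlled cost. No assumption is made about the relation between the four vectors.

\begin{lemma}\label{l_step}
Let $M=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p\ge0$, and let $a,b,x,w\in\C^p$.

(i) $\Pi_j(M)\le(\sigma_j+2|a||b|)\,\Pi_{j-1}(M+ab^T)$.

(ii) Let $I_1,I_2,I_3$ be disjoint subsets of $\{j+1,\dots,p\}$, and let
\[
\beta_1=|b_{I_1}|,\qquad\beta_2=\operatorname{dist}(x_{I_2},\C a_{I_2}),\qquad\beta_3=\operatorname{dist}(w_{I_3},\C b_{I_3}).
\]
Then
\[
|b|\,\Pi_{j+1}(M+ab^T+xw^T)\ge\beta_1\beta_2\beta_3\,\Pi_j(M).
\]
\end{lemma}

\textbf{Proof:} Let $M_0,a_0,b_0$ be the restrictions to the first $j$ coordinates. Recall that compressing a matrix does not increase its singular values.

(i) Let $M_0'=M_0+a_0b_0^T$. Then $\det M_0=\det M_0'-b_0^T\operatorname{adj}(M_0')a_0$. Now use $\|\operatorname{adj}M_0'\|=\Pi_{j-1}(M_0')$ and $\sigma_j(M_0')\le\sigma_j+|a||b|$.

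(ii) We may assume that the right side is positive. Choose unit vectors $v,e,f$, supported on $I_1,I_2,I_3$ respectively, such that
\[
b^Tv=\beta_1,\qquad e^Ta=0,\quad e^Tx=\beta_2,\qquad b^Tf=0,\quad w^Tf=\beta_3 .
\]
Compress $M+ab^T+xw^T$ to the first $j$ rows together with $e^T$, and to the first $j$ columns together with $v$ and $f$. It is enough to bound from below the volume spanned by the $j+1$ rows of this compression.

The last row is the restriction of $\beta_2w^T$. Subtracting multiples of it removes the term $xw^T$ from the other rows, which become
\[
M_0\,[\,I+gb_0^T,\ \beta_1g,\ 0\,],\qquad g=M_0^{-1}a_0 .
\]
The last row has the entry $\beta_2\beta_3$ in the last column, where the other rows vanish. So its distance from their span is at least $\beta_2\beta_3$.

Up to sign, the maximal minors of $[I+gb_0^T,\ \beta_1g]$ are $1+b_0^Tg$ and the coordinates of $\beta_1g$. Hence the first $j$ rows span the volume
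\[
\Pi_j(M)\big(|1+b_0^Tg|^2+\beta_1^2|g|^2\big)^{1/2}.
\]
The Cauchy--Schwarz inequality applied to $1=(1+b_0^Tg)-b_0^Tg$ shows that the last factor is at least $\beta_1/(\beta_1^2+|b_0|^2)^{1/2}\ge\beta_1/|b|$. \hfill$\square$

We now control all but a bounded number of singular values. Only regularity is used here.

\begin{lemma}\label{l_walk}
For every $\eps>0$ there are an integer $\bar k$ and $\eta_0>0$ such that, for all fixed $\eta<\eta_0$ and $\ell\ge0$,
\[
\limsup_{p\to\infty}\bP\big\{\log\Pi_{p-\bar k}(M_{N-\ell})<F_\eta(M_N)-\eps p\big\}\le\eps .
\]
\end{lemma}

\textbf{Proof:} Put $h=\lceil5C_0\eta p\rceil$, $m=2h$ and $n=N-\ell-2m$. Take $\eta$ so small that $n\ge(1+\lambda/2)p$ and $5h+2\le p/2$ for large $p$. Let
\[
\Lambda=1+\frac2{pN}\sum_{t\le N}|x_t||w_t| .
\]
Then $\E\Lambda\le C$, and $\sigma_j(M_t)\le\|M_t\|_1/j\le\Lambda$ for all $j\ge p/2$ and $t\le N$. By an \emph{error term} we mean a nonnegative random variable with expectation at most $Cp\eta\log(1/\eta)+o(p)$.

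\emph{The starting point.} By Lemmas \ref{l_univ} and \ref{l_gauss}, we have $(F_{2\eta}-F_\eta)(M_n)\le2C_0\eta p$ with probability $1-o(1)$. A singular value $\sigma\le\eta$ contributes more than $2/5$ to this difference, so there are at most $h$ such values. A singular value $\sigma>\eta$ contributes at least $\frac12\log(1+\eta^2/\sigma^2)$. Therefore
\[
\log\Pi_{p-h}(M_n)\ge F_\eta(M_n)-2C_0\eta p-h\log(2\Lambda).
\]
Applying (\ref{pert}) to each observation after time $n$ shows that $|F_\eta(M_n)-F_\eta(M_N)|$ is an error term. So, with probability $1-o(1)$,
\begin{equation}\label{start}
\log\Pi_{p-h}(M_n)\ge F_\eta(M_N)-\text{an error term}.
\end{equation}

\emph{One double step.} Let $k\le p/2$ be $\mathcal F_t$-measurable, and let $j=p-k$. Pass to the singular bases of $M_t$, and split the last $k$ coordinates into three blocks of size at least $\lfloor k/3\rfloor$. Define $\beta_1,\beta_2,\beta_3$ as in Lemma \ref{l_step} for
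\[
a=x_{t+1},\quad b=w_{t+1},\quad x=x_{t+2},\quad w=w_{t+2}.
\]
We claim that there are constants $k_*$ and $c$ such that
\begin{equation}\label{spread}
\bP\{\min(\beta_1,\beta_2,\beta_3)\ge c\sqrt k\mid\mathcal F_t\}\ge0.99\qquad\text{if }k\ge k_* .
\end{equation}

Indeed, each $\beta$ has the form $|R\xi+r|$, where $\xi$ is one innovation and $R,r$ are determined by the earlier ones. For $\beta_1$ the innovation is $\xi_{t+1}$, and for $\beta_3$ it is $\xi_{t+2}$. For $\beta_2$ it is $\xi_{t+2}$ in Model I. In Model II it is $\xi_{t+1}$, because there $a$ is $\mathcal F_t$-measurable. In all cases $\|R\|\le C$ and $\|R\|_F^2\ge c(k/3-2)$. If $r'$ is a unit vector parallel to $r$, then
\[
|R\xi+r|^2\ge|R\xi|^2-|\langle R\xi,r'\rangle|^2 .
\]
The subtracted term has mean at most $C$. By (\ref{regular}), $|R\xi|^2\ge\|R\|_F^2/2$ with probability as close to one as we wish, once $k$ is large. This proves (\ref{spread}).

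\emph{The walk.} Let $k_0=h$. For $0\le i<m$, call step $i$ \emph{good} if
\[
k_i\ge k_*+(m-i)/2
\]
and the event in (\ref{spread}) occurs for $t=n+2i$ and $k=k_i$. Put $k_{i+1}=k_i-1$ after a good step, and $k_{i+1}=k_i+2$ otherwise. The displayed condition keeps the walk from spending a long time at small values of $k$, where steps are expensive.

Let $L_i=\log\Pi_{p-k_i}(M_{n+2i})$. In a good step, Lemma \ref{l_step}(ii), applied to $a/N,b,x/N,w$, gives
\[
L_{i+1}\ge L_i-C-\frac32\log\frac{2p}{m-i}-\log_+\frac{|w_{t+1}|}{\sqrt p}.
\]
In any other step, two applications of Lemma \ref{l_step}(i) give
\[
L_{i+1}\ge L_i-\sum_{s=t+1}^{t+2}\log\big(\Lambda+2|x_s||w_s|/N\big).
\]
Since $\sum_{i<m}\log\frac{2p}{m-i}\le m\log\frac{2ep}m$, the total loss is bounded by an error term. By (\ref{start}), with probability $1-o(1)$,
\begin{equation}\label{finish}
\log\Pi_{p-k_m}(M_{N-\ell})\ge F_\eta(M_N)-\text{an error term}.
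\end{equation}

It remains to bound $k_m$. The variable $\zeta_i=2k_i-2k_*-(m-i)$ is negative for $i=0$. It decreases by $1$ in a good step and increases by $5$ otherwise. If $\zeta_i\ge0$, the step is good with conditional probability at least $0.99$. Hence
\[
\E2^{\zeta_{i+1}}\le(0.5+0.32)\,\E2^{\zeta_i}+32 .
\]
It follows that $\E4^{k_m-k_*}\le200$. Choose $\bar k$, independent of $\eta$ and $\ell$, with $\bP\{k_m>\bar k\}\le\eps/2$. If $k_m\le\bar k$, then $\Pi_{p-\bar k}\ge\Lambda^{-\bar k}\Pi_{p-k_m}$. For small $\eta$, the lemma now follows from (\ref{finish}) and Markov's inequality. \hfill$\square$

\begin{lemma}\label{l_det}
For every $\eps>0$ and all sufficiently small fixed $\eta$,
\[
\limsup_{p\to\infty}\bP\{\log|\det M_N|<F_\eta(M_N)-\eps p\}\le\eps .
\]
\end{lemma}

\textbf{Proof:} Consider first case (b) of Theorem \ref{t_iid}. Write $S=X^TX$, $Q=S^{-1/2}X^T$ and $U=Z\Omega^{1/2}$. Then
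\[
NM_N=S^{1/2}\big[S^{1/2}(A-z)\Omega^{-1/2}+QZ\big]\Omega^{1/2}.
\]
By \cite{tikh}, the smallest singular value of an $N$-by-$p$ matrix with i.i.d.\ standardized entries is $\sqrt N-\sqrt p+o_P(\sqrt N)$. So $S\succeq cNI$ with probability $1-o(1)$. Lemma \ref{l_lsv}, applied conditionally on $X$, gives $\sigma_p(M_N)\ge p^{-C}$ with probability $1-o(1)$. We conclude by Lemma \ref{l_walk} with $\ell=0$.

Now let $\xi_t$ be diffuse. Suppose that a polynomial of degree at most two has modulus at least $\theta$ at a complex point of norm at most $p^2$. Then it has a coefficient of modulus at least $\theta p^{-C}$. By (\ref{diffuse}), for every $\delta>0$ its modulus at $\xi_t$ is at least $\theta e^{-\delta p}$ with probability $1-o(1)$, uniformly in the polynomial.

Condition on $\mathcal F_t$, and let $j<p$. Let $V$ hold the first $j$ right singular vectors of $M_t$, and let $f$ be the next one. Let $W$ hold the first $j+1$ left singular vectors, and let $e$ be the last of them.

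In Model I, consider $\det\big(W^*(M_t+xw^T/N)[V,f]\big)$ with $x=x_{t+1}$ and $w=w_{t+1}$. It has degree at most two in $\xi_{t+1}$. The complex-linear map $\xi_{t+1}\mapsto(x,w)$ has a bounded inverse. At $x=e$, $w=\bar f$, the determinant is at least $\Pi_j(M_t)/N$. So for every $\delta>0$,
\[
\Pi_{j+1}(M_{t+1})\ge e^{-\delta p}\,\Pi_j(M_t)
\]
with probability $1-o(1)$.

In Model II, put $a=x_{t+1}$ and $x=x_{t+2}$, so that $M_{t+1}=M_t+a(x-za)^T/N$. The polynomial
\[
q(x)=\det\big(W^*[M_{t+1}V,\ x]\big)
\]
has degree at most two. At $x=za+se$, with $s\in\C$, we have
\[
M_{t+1}=M_t+\frac s{zN}xe^T-\frac{s^2}{zN}ee^T .
\]
The middle term is removed from the determinant by column operations. Hence the coefficient of $s$ in $q(za+se)$ is $\Pi_j(M_t)$, and $|q(za+se)|\ge\Pi_j(M_t)$ for some $|s|=1$. Since $C_0$ has a bounded right inverse, this point corresponds, with probability $1-o(1)$, to a value of $\xi_{t+1}$ of norm at most $p^2$. Thus $|q(x_{t+2})|\ge e^{-\delta p}\Pi_j(M_t)$ with probability $1-o(1)$.

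Next, condition on $\mathcal F_{t+1}$. The function $\det\big(W^*(M_{t+1}+xw^T/N)[V,f]\big)$ is affine in $w$, and its derivative in the direction $\bar f$ is $q(x)/N$. The same argument, applied to $\xi_{t+2}$, gives
\[
\Pi_{j+1}(M_{t+2})\ge e^{-3\delta p}\,\Pi_j(M_t)
\]
with probability $1-o(1)$.

Use Lemma \ref{l_walk} with $\ell=\bar k$ in Model I and $\ell=2\bar k$ in Model II, and repeat the above step $\bar k$ times. Since $\delta$ is arbitrary, the lemma follows. \hfill$\square$

\subsection{Proof of Theorems \ref{t_iid} and \ref{t_traj}}\label{ss_law}

\emph{Convergence of potentials.} Let
\[
u_p(z)=\frac2p\log|\det M_N|,\qquad f_{p,\eta}(z)=\frac2p\,\E F_\eta(M_N^G),
\]
and define $\Phi_p$ by (\ref{Phi}) in both models. Since $\log|\det|\le F_\eta$, Lemma \ref{l_gauss}(ii) gives $\Phi_p\le f_{p,\eta}+o(1)$. In the other direction, Markov's inequality gives $u_p^G\le\Phi_p+\eps$ with probability $1-o(1)$. Gaussian vectors are regular and diffuse, so Lemmas \ref{l_univ} and \ref{l_det} give $u_p^G\ge f_{p,\eta}-3\eps$ with probability at least $1-\eps-o(1)$ when $\eta$ is small. Hence
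\begin{equation}\label{annealed}
\lim_{\eta\to0}\limsup_{p\to\infty}|f_{p,\eta}(z)-\Phi_p(z)|=0 .
\end{equation}
The same two lemmas, applied to the original data, now show that $u_p(z)-\Phi_p(z)\to0$ in probability whenever $|z|\ne0,1$. In particular, $\hA$ exists with probability tending to one.

Fix a disc $\mathcal D$. The function $z\mapsto\log|z-\zeta|$ differs from its mean over $\mathcal D$ by a function bounded in $L^2(\mathcal D)$, uniformly in $\zeta$. The same is therefore true of $p^{-1}\log|P|^2$ for every nonzero polynomial $P$ of degree at most $p$. It is also true of $\Phi_p$. Indeed, $e^{p\Phi_p}=\sum_i|P_i|^2$ for some such polynomials, and $\log\sum_i|P_i|^2$ differs by a constant from $\E\log|\sum_ig_iP_i|^2$, where the $g_i$ are independent standard complex Gaussian variables.

By Fubini's theorem, $\int_{\mathcal D}\min\{|u_p-\Phi_p|,1\}\to0$ in probability. Together with the preceding bounds, this shows that $u_p-\Phi_p$ is bounded in $L^2(\mathcal D)$ with probability $1-o(1)$, and that it tends to zero in $L^1(\mathcal D)$ in probability. Since $\Delta u_p=4\pi\mu_p$, we get $\mu_p\sim\frac1{4\pi}\Delta\Phi_p$ in both models. This proves Theorem \ref{t_traj}(i).

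\emph{The potential in Model I.} We evaluate (\ref{Phi}) exactly. (Second moments of determinants are related to limit laws for other ensembles in \cite{fk}.) Let $e_j(\cdot)$ be the $j$-th elementary symmetric function of the eigenvalues. Distinct minors of a standard Gaussian $p$-by-$p$ matrix $Z$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. Hence
\[
\E|\det(B+Z)|^2=\sum_{j=0}^p(p-j)!\,e_j(B^*B).
\]
Let $R=\Sigma^{1/2}(A-z)\Omega^{-1/2}$, and let $S_0=\Sigma^{-1/2}X^TX\Sigma^{-1/2}$. For Gaussian data $S_0$ is Wishart with $N$ degrees of freedom, and $U$ is independent of $X$. Conditioning on $X$ gives
\[
\E|\det(NM_N^G)|^2=\det\Sigma\,\det\Omega\sum_{j=0}^p(p-j)!\,\E\big[\det S_0\cdot e_j(R^*S_0R)\big].
\]
Weighting by $\det S_0$ raises the number of degrees of freedom to $N+2$. The $j$-th exterior power of such a Wishart matrix has mean $\frac{(N+2)!}{(N+2-j)!}I$. Also,
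\[
\frac{(p-j)!}{(N+2-j)!}=\frac1{(N-p+1)!}\int_0^1\tau^{p-j}(1-\tau)^{N-p+1}d\tau .
\]
Consequently, with $c_p$ independent of $z$,
\[
e^{p\Phi_p(z)}=c_p\int_0^1\det\big[(A-z)^*\Sigma(A-z)+\tau\Omega\big](1-\tau)^{N-p+1}d\tau .
\]
The determinant increases in $\tau$, and its logarithmic derivative is at most $p/\tau$. So the maximizers of this integrand and of (\ref{Psi}) stay away from $1$. On an interval of length $p^{-2}$ to the right of its maximizer, the integrand is at least half of its maximum. It follows that $\Phi_p-\Psi_p-p^{-1}\log c_p\to0$ uniformly, and so $\mu_p\sim\nu_p$.

Let $\phi(z,\tau)$ be the expression maximized in (\ref{Psi}). It is strictly concave in $\tau$, and its maximizer is positive exactly when $z\in D_p$. For $\tau>0$, with $R'=-\Sigma^{1/2}\Omega^{-1/2}$,
\[
\Delta_z\phi=\frac{4\tau}p\Tr\big[(R^*R+\tau)^{-1}R'^*(RR^*+\tau)^{-1}R'\big]>0 .
\]
Hence the continuous function $\Psi_p=\sup_{\tau>0}\phi$ is subharmonic. On $D_p$ it is smooth, and at each point it is touched from below by some $\phi(\cdot,\tau)$ with $\tau>0$. So $\Delta\Psi_p>0$ on $D_p$. Outside the bounded set $D_p$, we have $\Psi_p=\frac2p\log|\det(A-z)|+\text{const}$. This gives the support and the total mass of $\nu_p$.

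Restricting the maximum in (\ref{Psi}) to $\tau\ge\delta$ changes it by $O(\delta)$. For $\tau\ge\delta$, replacing $A$ of rank $o(p)$ by zero changes $\phi$ by $o(1)$, locally uniformly in $z$. If also $\Sigma=\Omega$, then up to additive constants $\Psi_p$ converges to
\[
\max_{0\le\tau<1}\{\log(|z|^2+\tau)+\lambda\log(1-\tau)\}.
\]
This equals $(1+\lambda)\log(1+|z|^2)+\text{const}$ for $\lambda|z|^2\le1$, and $\log|z|^2$ otherwise. Its Laplacian gives (\ref{cap}), and Theorem \ref{t_iid} is proved.

\emph{The potential for the autoregression of low rank.} Replace $A$ by zero and keep the Gaussian innovations. This changes $M_N^G$ by a matrix of rank $o(p)$ and of bounded expected norm. By (\ref{pert}) and (\ref{annealed}), we may assume that $A=0$. Then $\Omega$ only adds a constant to $\Phi_p$, so we take $\Omega=I$.

Let $G$ be an $N$-by-$p$ standard Gaussian matrix, and let $L$ be the cyclic shift, with $L_{t,t+1}=1$. Up to a perturbation of rank one, $M_N^G$ equals
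\[
N^{-1}G^T(L-z)G=S^{1/2}(O^TLO-z)S^{1/2},\qquad S=G^TG/N,\quad O=G(G^TG)^{-1/2}.
\]
Put $\gamma=1/(1+\lambda)$. The frame $O$ is uniformly distributed and independent of $S$. By asymptotic freeness \cite{cs}, the pair $(S,O^TLO)$ converges in $*$-distribution to a pair $(\mathbf s,\mathbf k)$. Here $\mathbf s$ is invertible, and $\mathbf k=\mathbf{quq}$ is the compression of a Haar unitary $\mathbf u$ by a free projection $\mathbf q$ of trace $\gamma$.

By (\ref{annealed}), $\Phi_p(z)$ converges to $2\log\det(\mathbf s^{1/2}(\mathbf k-z)\mathbf s^{1/2})$, where $\det$ is the Fuglede--Kadison determinant. This determinant is multiplicative. As above, the convergence holds locally in $L^1$, so $\frac1{4\pi}\Delta\Phi_p$ converges to the Brown measure of $\mathbf k$.

The element $\mathbf k$ is $R$-diagonal, since it is also the limit of truncated Haar unitary matrices, which are bi-unitarily invariant. Let $\mathcal S$ be the $S$-transform of $\mathbf k^*\mathbf k$. By the theorem of Haagerup and Larsen \cite{hl}, the Brown measure of $\mathbf k$ is radial and gives mass $t$ to the disc of radius $\mathcal S(t-1)^{-1/2}$, and the spectral radius of $\mathbf k$ is $\mathcal S(0)^{-1/2}$.

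A projection of trace $\gamma$ has the $S$-transform $(1+v)/(\gamma+v)$. Multiplying two of these and passing to the compressed algebra gives
\[
\mathcal S(v)=\frac{1+\gamma v}{\gamma(1+v)} .
\]
So the disc of radius $r\le\sqrt\gamma$ has mass $\lambda r^2/(1-r^2)$. This is (\ref{hyp}). \hfill$\square$

\subsection{Proof of Theorem \ref{t_conf} and Corollary \ref{c_reg}}

We adapt the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}. By shrinking $\mathcal O$, we may assume that $\|B\|_F\le\theta<1$ and $\|B\|\to0$ uniformly on $\mathcal O$. The $p$-by-$N$ matrix $\widetilde B=B(X^TX)^{-1/2}X^T$ has the same singular values as $B$. Define
\[
f_p(t,z)\df\frac{\det(z-A-t(\hA-A))}{\det(z-A)}=\det(I-t\widetilde BZ)=\sum_k(-t)^kb_k(z).
\]
By the Cauchy--Binet formula, $b_k=\sum_{|I|=|J|=k}\det\widetilde B_{IJ}\det Z_{JI}$. Orthogonality of the minors of $Z$ gives
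\[
\E|b_k|^2=k!\,e_k(BB^*)\le\theta^{2k}.
\]
Hence $(f_p)$ is tight in the space of analytic functions on $\{|t|<1/\theta\}\times\mathcal O$. We show that every limit point $f$ almost surely has no zeros.

Each $b_k$ is multilinear in the entries of $Z$. The influence of $Z_{ji}$, that is, the sum of the squared moduli of the coefficients that involve it, is at most
\[
(k-1)!\sum_{I\ni i,\ |I|=k}\det(BB^*)_{II}\le\|B\|^2\to0,
\]
by Hadamard's inequality. The invariance principle \cite{moo} says that a multilinear polynomial of bounded degree and variance, with vanishing influences, has asymptotically the same law for bounded standardized inputs as for Gaussian inputs. It extends to our entries by truncation. Indeed, if $Z_{ji}$ is replaced by a bounded standardized function of itself with correlation $r$, then $b_k$ changes by at most $(2-2r^k)^{1/2}$ in $L^2$.

Apply this to real linear combinations of the real and imaginary parts of finitely many $b_k(z)$. It shows that the limit points of $(f_p)$ are the same as for Gaussian $Z$. So let $Z$ be Gaussian.

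As a formal series in $t$, $-\log f_p=\sum_ka_kt^k/k$, where $a_k=\Tr(\widetilde BZ)^k$ is a fixed polynomial in $b_1,\dots,b_k$. By Wick's formula, $\E|a_k|^2$ is a sum over the pairings of the $2k$ copies of $Z$. Each term is a product of traces of words of even length in $\widetilde B$, $\widetilde B^T$ and their conjugates. The trace of a word of length $2j$ has modulus at most $\|B\|^{2j-2}\theta^2$.

Thus only the pairings in which all words have length two survive in the limit. In such a pairing, whenever two copies of $Z$ are paired, so are their cyclic predecessors. The pairing is therefore determined by the partners of one copy in each of the two traces. Hence
\[
\limsup_{p\to\infty}\E|a_k(z)|^2\le4k^2\theta^{2k}.
\]
By Fatou's lemma, the coefficients $a_k(z)$ of the limit $f$ obey the same bound. They are analytic in $z$. By the mean value inequality, $\sum_ka_k(z)t^k/k$ almost surely converges locally uniformly. So $f$ is an exponential and has no zeros.

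It follows that, with probability tending to one, $A+t(\hA-A)$ has no eigenvalue in $\mathcal K$ for any $t\in[0,1]$. Theorem \ref{t_conf} follows from the continuity of eigenvalues in $t$.

For Corollary \ref{c_reg}(i), let $\mathcal O=\{R<|z|\le\infty\}\setminus\{\alpha_1,\dots,\alpha_s\}$. By A2, $A$ is orthogonally similar to $\operatorname{diag}(A_0,0)$, where $A_0$ has bounded size and norm. So $(z-A)^{-1}$ is locally bounded on $\mathcal O$ and differs from $z^{-1}I$ by a matrix of bounded rank. Hence $\|B(z)\|\to0$ and $\|B(z)\|_F\to R/|z|$, locally uniformly. Apply the theorem to the set $\{|z|\ge R+\eps\}$ with small discs around the $\alpha_i$ removed.

For (ii), the Marchenko--Pastur theorem and \cite{tikh} give $\Tr(X^TX)^{-1}\to1/\lambda$ and $\|(X^TX)^{-1}\|\to0$ in probability. Pass to subsequences along which these limits hold almost surely, condition on $X$, and use (i). \hfill$\square$

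\subsection{Proof of Theorem \ref{t_var}}

A linear change of the state coordinates does not alter the eigenvalues of $A$ or $\hA$. So we may assume that $\Omega=I$ and $A=\operatorname{diag}(A_0,0)$, where $A_0$ has a fixed size $m$. Passing to a subsequence, we may also assume that $A_0$ converges, and we keep the name $A_0$ for its limit.

Write the matrix with rows $x_1,\dots,x_{N+1}$ as $\mathbf X=[H,G]$. Here $H$ is a trajectory of the $m$-dimensional autoregression, and $G$ is an independent standard Gaussian matrix. Let $L$ be the cyclic shift of size $N+1$, let $e$ be the last basis vector, and let $P$ be the orthogonal projection on the column span of $G$. As before, $\gamma=1/(1+\lambda)$.

A GOE matrix and a strongly convergent family of deterministic matrices are strongly asymptotically free: the operator norms of polynomials in them converge to the norms of the free limits \cite{fsw}. The matrix $G$ is an off-diagonal block of a GOE matrix, and with probability $1-o(1)$ the projection $P$ is a fixed continuous function of $GG^T/N$. Hence $\|(PLP)^n\|\to\|\mathbf k^n\|$ for every $n\ge1$. The spectral radius of $\mathbf k$ is $\sqrt\gamma$. So for every $\eps>0$, with probability $1-o(1)$,
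\begin{equation}\label{powers}
\|(LP)^n\|\le C_\eps(\sqrt\gamma+\eps)^n\qquad\text{for all }n .
\end{equation}
In particular, $G^T(L-z)G$ is invertible for $|z|\ge\sqrt\gamma+2\eps$.

We have $NM_N=\mathbf X^T(I-ee^T)(L-z)\mathbf X$. Therefore
\[
\det(NM_N)=\det\big([\mathbf X,e]^T[(L-z)\mathbf X,\ e]\big).
\]
Take the Schur complement of the block $G^T(L-z)G$, and use the identity
\[
I-(L-z)G\big(G^T(L-z)G\big)^{-1}G^T=\sum_{n\ge0}z^{-n}W_n,\qquad W_n=(I-P)(LP)^n .
\]
It shows that the eigenvalues of $\hA$ in $|z|\ge\sqrt\gamma+2\eps$ are the zeros of the determinant of order $m+1$,
\[
q_p(z)=\det\Big(\Big[\frac H{\sqrt N},\ e\Big]^T\sum_{n\ge0}z^{-n}W_n\Big[\Big(I-\frac Lz\Big)\frac H{\sqrt N},\ e\Big]\Big).
\]
By (\ref{powers}), we may take the limit term by term.

Write $P=\gamma I+(P-\gamma I)$. All nonzero powers of a Haar unitary have trace zero. So asymptotic freeness gives, for fixed $n\ge0$ and $l\in\mathbb Z$,
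\[
N^{-1}\Tr(W_nL^{-l})\to(1-\gamma)\gamma^n1_{\{l=n\}}.
\]
The autocovariances of the rows of $H$ decay geometrically. At lag $l\ge0$ they converge to $\Gamma A_0^l$, where $\Gamma\succeq I$ is the limiting stationary covariance. Given $G$, the entries of $N^{-1}H^TW_nL^jH$ have variance $O(1/N)$. Computing their conditional means, we get
\[
N^{-1}H^TW_nL^jH\to(1-\gamma)\gamma^n\,\Gamma A_0^{n+j},\qquad j=0,1 .
\]

The entries that contain one factor $H/\sqrt N$ and one factor $e$ are $O_P(N^{-1/2})$. By cyclic invariance, $\E e^TW_ne=\E\Tr W_n/(N+1)$. Concentration of measure on the orthogonal group then gives $e^TW_ne\to(1-\gamma)1_{\{n=0\}}$. Altogether,
\[
q_p(z)\to(1-\gamma)^{m+1}\det\Gamma\ \frac{\det(I-A_0/z)}{\det(I-\gamma A_0/z)}
\]
in probability, uniformly on $\sqrt\gamma+2\eps\le|z|\le\infty$. The denominator does not vanish in this region, because the eigenvalues of $A_0$ lie in the unit disc. The theorem follows from Hurwitz's theorem. \hfill$\square$

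\section{Conclusion}\label{s_concl}

When the dimension is comparable with the sample size, the eigenvalues of the least squares estimator spread over a region of the plane. For regular and diffuse data their distribution depends only on second moments. For independent observations it is given by (\ref{Psi}) and is supported on a pseudospectrum of the true matrix. The sampling scheme matters: for a matrix of low rank, isotropic independent observations give a spherical cap and a single trajectory gives a hyperbolic disc.

For a matrix of bounded rank and norm, the true eigenvalues outside this region are recovered without correction. We proved this for regression with i.i.d.\ noise of finite variance and for Gaussian autoregression.

Three questions about trajectories remain open. We have no closed form for (\ref{Phi}) when the rank of $A$ is proportional to $p$. Theorem \ref{t_traj} does not cover discrete innovations that fail (\ref{diffuse}). And we have not extended Theorem \ref{t_var} beyond Gaussian innovations.

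\appendix

\section{The smallest singular value for discrete noise}

The proof below follows the scheme of Rudelson and Vershynin \cite{rv}. The additional point is the projection $Q$, which makes the coordinates of each column dependent.

\begin{lemma}\label{l_lsv}
Let $p\le N\le Cp$. Let $Q$ be a real $p$-by-$N$ matrix with orthonormal rows, and let $B$ be a complex $p$-by-$p$ matrix with $\|B\|\le p^2$. Let $Z$ be an $N$-by-$p$ matrix with i.i.d.\ entries of a fixed law with mean zero and variance one. Then $\bP\{\sigma_p(B+QZ)\le p^{-13}\}\to0$, uniformly in $Q$ and $B$.
\end{lemma}

\textbf{Proof:} Write $B+QZ=QH$, where $H=Q^TB+Z$ has columns $h_1,\dots,h_p$. With probability $1-o(1)$ we have $\|H\|\le p^3$. Choose $\delta,c>0$ such that $\sup_b\bP\{|Z_{11}-b|\le\delta\}\le e^{-c}$.

Let $m=\lfloor p/\log^2p\rfloor$. Call a unit vector in $\C^p$ or $\C^N$ \emph{sparse} if fewer than $m$ of its coordinates exceed $p^{-6}$ in modulus. The sparse vectors have a $p^{-5}$-net of cardinality $e^{O(m\log p)}=e^{o(p)}$.

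The squared distances of the columns of $Q$ from any subspace of dimension $i$ add up to $p-i$. So we can choose $\lfloor p/2\rf+0$ columns, each at distance at least $(p/2N)^{1/2}$ from the span of the preceding ones. Fix a unit vector $v\in\C^p$ and an index $l$ with $|v_l|\ge p^{-1/2}$. Condition on all entries of $Z$ except those in column $l$ that multiply the chosen columns of $Q$.

The coordinates of $QHv$ along the Gram--Schmidt basis of the chosen columns depend on the remaining entries in a triangular way. The diagonal coefficients have modulus at least $(2N)^{-1/2}$. Revealing the entries in reverse order gives
\[
\bP\{|QHv|\le1/p\}\le e^{-c\lfloor p/2\rfloor}
\]
for large $p$. By the union bound over the net, with probability $1-o(1)$ every sparse $v$ satisfies $|QHv|\ge1/(2p)$.

For each $l$, choose a unit vector $n_l$, depending only on the columns other than $h_l$, such that $g_l=Q^Tn_l$ satisfies $g_l^Th_i=0$ for all $i\ne l$. Note that $|g_l|=1$. For a fixed unit vector $g\in\C^N$,
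\[
\bP\{|g^Th_i|\le1/p\text{ for all }i\ne l\}\le e^{-c(p-1)}.
\]
Another union bound shows that, with probability $1-o(1)$, none of the $g_l$ is sparse.

If $g_l$ is not sparse, then its real or its imaginary part has at least $m/2$ coordinates of modulus at least $p^{-6}/2$. The Kolmogorov--Rogozin inequality \cite{rogozin} then gives
\[
\bP\{|g_l^Th_l|\le p^{-7}\mid h_i,\ i\ne l\}\le Cm^{-1/2}.
\]
Finally, suppose that $|QHv|\le p^{-13}$ for a unit vector $v$ that is not sparse. Since $n_l^TQHv=v_l\,g_l^Th_l$, at least $m$ indices $l$ satisfy $|g_l^Th_l|\le p^{-7}$. By Markov's inequality, the probability that this happens while no $g_l$ is sparse is at most $Cpm^{-3/2}\to0$. \hfill$\square$

\section{Examples of regular and diffuse vectors}\label{a_examples}

Since $\|B\|_F^2\le\|B\|\Tr B$ for $B\succeq0$, condition (\ref{regular}) follows from the bound $\operatorname{Var}(\xi^*B\xi)\le C\|B\|_F^2$. This bound holds under a Poincar\'e inequality, and in particular for Lipschitz images of a Gaussian vector. It also holds for independent bounded coordinates.

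Suppose that the coordinates are independent and each has one of two fixed standardized laws. Write $\xi=\xi'+\xi''$, where the coordinates of $\xi'$ are independent, centered and bounded, and those of $\xi''$ are independent and centered with variance at most $\delta^2$. Replacing $\xi$ by $\xi'$ changes $\xi^*B\xi$ by $O(\delta)\Tr B$ in $L^1$. So $\xi$ is regular. The same estimate shows that an exponentially small Gaussian perturbation preserves regularity.

Next, let the coordinates be i.i.d.\ without atoms. By compactness, $\bP\{|Q(\xi_1)|\le\delta\}\to0$ as $\delta\to0$, uniformly over univariate polynomials of degree at most two that have a coefficient of modulus at least one. Let $Q$ be as in (\ref{diffuse}) and put $\delta=e^{-\eps p}$.

If some quadratic coefficient exceeds $\delta^{1/2}$ in modulus, apply the univariate fact once or twice, conditionally on the other coordinates. Otherwise the quadratic part is at most $\delta^{1/3}$ with probability $1-o(1)$. If some linear coefficient then exceeds $\delta^{1/4}$, the affine part exceeds $2\delta^{1/3}$ with probability $1-o(1)$. In the remaining case $|Q(\xi)|\to1$ in probability. Thus $\xi$ is diffuse.

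Finally, let $g$ be an independent standard Gaussian vector and $\tau=e^{-\sqrt p}$. Every $Q$ in (\ref{diffuse}) has modulus at least one somewhere on the unit polydisc. So, given $\xi$ with $|\xi|\le p$, the polynomial $g\mapsto Q((\xi+\tau g)/\sqrt{1+\tau^2})$ has a coefficient of modulus at least $\tau^2p^{-C}=e^{-o(p)}$. Since $g$ is diffuse, so is the perturbed vector.

\end{document}
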